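# Limits of Field Estimation on Bounded Domains by Controlled Diffusive Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately $N$ diffusing robots can map a $C^s$ scalar field on a smooth convex domain when they cannot be tracked inside some ball. The robots may have a compass, imperfect odometry, noiseless sensors for the field and its derivatives, and unlimited communication with an observer who steers them adaptively. We assume that they start outside the ball, do not sense one another, and have a bounded ratio of drift to diffusivity. In every dimension $n\ge2$, we prove that any protocol with diffusion time polynomial in $N$ has worst-case error at least of order $(\log N)^{-s}$. With suitable parameters and a constrained least-squares estimator, this order is attained by the protocol of Elamvazhuthi, Adams and Berman, whose robots transmit nothing and are only counted in a small window. The dimension assumption is necessary: on an interval, with $s\ge2$, the same equipment gives error $O(N^{-1/2})$.

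## I. INTRODUCTION

Robots without a positioning system can distribute themselves according to a scalar field $F$ that they measure locally [1], [2]. Elamvazhuthi, Adams and Berman [1] turned this into a mapping method. Their robots diffuse with a coefficient proportional to $F^{-1/2}$ until their density is nearly proportional to $F$, and then switch to a constant coefficient. An observer counts them in a small window and inverts the heat equation. This discards nearly everything that the robots have measured, so one would expect large gains from letting them transmit their readings, estimate their own motion, and receive commands.

We show that in dimension $n\ge2$ the worst-case gain is only a constant factor, under the assumptions in the abstract. Let $\tau$ bound each robot's diffusion time, let $V$ bound its ratio of drift to diffusivity, and put
$$L=V+\log(2+N+N\tau).$$
Every protocol has worst-case error at least $cL^{-s}$, even if the robots continuously transmit exact images of the field within distance $c/L$ of their positions (Theorem IV.6). For fixed $V$ and polynomial $\tau$, the protocol of [1] attains this order (Theorem IV.8).

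Logarithmic estimates for recovering an initial temperature are well established [3]–[5], as are logarithmic statistical rates [6] and exponential instability in related inverse problems [7]. Our upper bound is a routine application of this theory. Those results concern a fixed forward map. They do not cover adaptively steered sensors that enter the hidden region and measure the unknown function directly.

Sensors at unknown locations have been studied in other settings. Kumar [8] obtains polynomial rates for bandlimited fields on an interval. Work on scenery reconstruction asks what an infinite record determines [9], including for Brownian motion on a torus [10]. Basye and Dean [11] learn graphs with indistinguishable vertices in time exponential in the distance between landmarks, which is an upper bound. To our knowledge, no sharp lower bound over all feedback laws was previously known for mapping a field with diffusing robots.

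Our hard fields consist of identical bumps on concentric rings, $k$ to a ring, rotated by an unknown angle. High angular frequencies are also used in [7]. The difficulty here is that a robot with a compass learns something about the orientation of the array at every hop between bumps. We analyze the joint law of its data and its angular position in Fourier space. Only nonzero multiples of the frequency $k$ reveal the rotation. Each hop shifts frequencies by a bounded amount, up to exponential tails, while confusion between adjacent bumps damps the frequencies near $\pm k/2$. Only an exponentially small part of the law crosses these bands.

## II. PROBLEM FORMULATION

Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, with smooth boundary. Let $O\subset\Omega$ be a nonempty open window, and let $\Omega_0\subset\Omega\setminus O$ be a closed ball of radius $\ell$, centered at the origin. For an integer $s\ge1$ and $M\ge2$, the field belongs to
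$$\mathcal F=\Big\{F\in C^s(\bar\Omega):\ \|F\|_{C^s}\le M,\ F\ge 1/M,\ \int_\Omega F=|\Omega|\Big\}.$$
The normalization removes the constant factor that the method of [1] leaves undetermined. The robots start independently, with a density $y_0\in L^2(\Omega)$ that vanishes on $\Omega_0$.

In [1], an active robot obeys $dX=a\,dt+\sqrt2D\,dW+d\psi$, where $\psi$ is the reflection term. We measure each robot's time by its own *diffusion clock* $\int2D^2dt$, which stops when the robot is passive. With $b=a/(2D^2)$, the motion becomes
$$dX=b\,dt+dW+d\psi,\qquad |b|\le V. \tag{1}$$
To model odometry, fix $\sigma\in(0,1]$ and write $W=\sigma B+\sqrt{1-\sigma^2}\,B'$, with independent standard Brownian motions $B,B'$. The robot observes $B'$ but not $B$. Different robots have independent noises.

**Definition II.1.** For a sensing radius $r>0$, a robot's **record** contains, at each time $t$:

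1. the value $B'_t$;
2. the position $X_t$ if $X_t\notin\Omega_0$, and a blank otherwise;
3. the image $z\mapsto F(X_t+z)$, $|z|\le r$, with $F$ extended by zero outside $\bar\Omega$.

All vectors are expressed in the global frame, so the robots have a perfect compass. However small $r$ is, the image contains the value and the derivatives of $F$ at $X_t$.

**Definition II.2.** A **protocol** consists of any finite number of rounds, followed by an estimate $\hat F$ computed from all the data. In each round, the observer uses the data so far and private randomness to select a robot, a drift rule and a stopping time of that robot's record. A drift rule is a progressively measurable functional of the record, bounded by $V$. The robot follows (1) until the stopping time. No robot's clock may exceed $\tau$.

This includes onboard feedback with arbitrary memory, centralized control with any sampling period, and the diffusion, advection and reaction laws proposed in [1]. Physical time and the counts in $O$ can be computed from the data.

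**Problem II.3.** Determine the order of
$$\mathcal R=\inf_{\text{protocols}}\ \sup_{F\in\mathcal F}\ \mathbb E\|\hat F-F\|_{L^2(\Omega)}.$$

## III. PRELIMINARIES

Positive constants $c,C$ may change from line to line. They depend only on $\Omega,O,\Omega_0,y_0,s,M,\sigma$. We write $|\nu|$ for the total variation norm of a complex measure, and $d_{TV}(P,Q)=|P-Q|/2$. By Girsanov's theorem, (1) has a solution that is unique in law for every drift rule. The same holds conditionally on the past at a stopping time.

We first construct an absolutely continuous process that stays close to a Brownian path. Pursuit processes of this kind appear in [12].

**Lemma III.1.** *There is an adapted process $Y$ with $Y_0=0$ and $|Y_t|<1$ such that $W-Y$ is absolutely continuous, with derivative $u$, and*
$$\mathbb E\exp\Big(\lambda\int_0^T|u_t|^2dt\Big)\le\big(\mathbb Ee^{C\lambda T}\big)^{1/2}$$
*for all bounded stopping times $T$ and $0<\lambda\le1/16$.*

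*Proof.* Let $\Phi(y)=-\log(1-|y|^2)$ and solve $dY=dW-2\nabla\Phi(Y)dt$, so that $u=2\nabla\Phi(Y)$. We have
$$\Delta\Phi=|\nabla\Phi|^2+\frac{2n}{1-|y|^2}\le2|\nabla\Phi|^2+C.$$
With $Q_t=\int_0^t\nabla\Phi(Y)\cdot dW$, Itô's formula gives
$$0\le\Phi(Y_t)\le Q_t-\langle Q\rangle_t+Ct.$$
Since $\sup_t(Q_t-\langle Q\rangle_t)<\infty$ almost surely, $Y$ never reaches the unit sphere. For $0<a\le1$, the supermartingale $\exp(aQ-a^2\langle Q\rangle/2)$ yields $\mathbb E\exp(a\langle Q\rangle_T/2-CaT)\le1$. By Cauchy–Schwarz, $\mathbb Ee^{a\langle Q\rangle_T/4}\le(\mathbb Ee^{CaT})^{1/2}$. Take $a=16\lambda$. ∎

Next, let $k$ be a large multiple of $32$, and put $h=2\pi/k$ and $w=k/32$. For a standard Borel space $\mathcal H$, let $\mathcal X$ be the space of continuous maps from $\mathbb R/2\pi\mathbb Z$ to complex measures on $\mathcal H$, with the translation-invariant norm
$$\|\mu\|=\sup_\theta\sum_{j\in\mathbb Z_k}|\mu(\theta+jh)|.$$
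Let $\mathcal X_q$ be the subspace of trigonometric polynomials of degree at most $q$.

**Lemma III.2.** *(a) If $\mu\in\mathcal X_q$, then $\|\mu-\mu(\cdot-h)\|\le qh\|\mu\|$.*

*(b) Every $\mu\in\mathcal X_{16w}$ is a sum $\mu_0+\mu_++\mu_-$ with $\mu_0\in\mathcal X_{15w}$ and $\mu_\pm\in e^{\pm ik\theta/2}\mathcal X_{2w}$, each of norm at most $7\|\mu\|$.*

*Proof.* Bernstein's inequality [13] states that $\|f'\|_\infty\le q\|f\|_\infty$ for scalar trigonometric polynomials of degree $q$. Applying it to each linear functional of $\alpha\mapsto\mu(\cdot+\alpha)$ gives (a).

The de la Vallée Poussin kernel has $L^1$ norm at most $3$, and its Fourier coefficients equal $1$ on $[-w,w]$ and $0$ outside $[-2w,2w]$. Modulate it to the frequencies $\pm k/2=\pm16w$ and convolve with $\mu$ to obtain $\mu_\pm$. This gives (b). ∎

Finally, we recall the observability inequality for the Neumann heat semigroup [14]. For each nonempty open $O'\subset\Omega$, there is $C$ such that
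$$\|e^{t\Delta}f\|_{L^2(\Omega)}^2\le e^{C/t}\int_0^t\|e^{t'\Delta}f\|^2_{L^2(O')}dt',\qquad f\in L^2(\Omega),\quad 0<t\le1. \tag{2}$$

## IV. ANALYSIS

### A. A Family of Fields

In Sections IV-A to IV-C, we take $n\ge2$ and establish the results needed for Theorem IV.6. Until that theorem, we consider one robot and use $\rho=\ell/(20k)$ and $\rho^2$ as units of length and time. Then $\Omega_0$ has radius $20k$ and the horizon is $\tau'=\tau/\rho^2$. We assume that, in these units,
$$|b|\le1/100,\qquad r\le1/2. \tag{3}$$

Write $x=(\varrho\cos\theta,\varrho\sin\theta,x')$ with $x'\in\mathbb R^{n-2}$. Let $R_\alpha$ be the rotation $\theta\mapsto\theta+\alpha$, and let $d(x)=|(\varrho-10k,x')|$ be the distance to the circle $\{\varrho=10k,\ x'=0\}$. Define
$$S_\phi=\{x:\ \theta\in\phi+h\mathbb Z,\ (\varrho,x')\in10\mathbb Z^{n-1},\ d(x)\le6k\}.$$
Distinct points of $S_\phi$ are at least $10$ apart, and $|R_hp-p|<101$ for $p\in S_\phi$. Every point of $\{d\le5k\}$ is within distance $C$ of $S_\phi$. We call the closed unit ball about $p\in S_\phi$ an *island*, and $(\varrho,x')$ its *ring*.

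Fix a nonzero smooth function $\chi$ with integral zero and support in $\{|x|<1/2\}$. For $\epsilon>0$, set
$$F_\phi(x)=1+\epsilon\sum_{p\in S_\phi,\ d(p)\le k}\chi(x-p).$$
A bump is visible only from its own island. The islands without bumps serve only to organize the proof.

We divide the motion into stages and keep a *log*, which reveals more than the record.

1. *Free stage.* The robot moves until $d(X)=2k$. Its path is logged.
2. *Entry.* It moves for time $k$, and then until it is in an island. The entry is aborted at total time $2k$.
3. *Cycles.* While the island $p$ just reached has $d(p)<3k$, the robot makes a *visit* followed by a *flight*. The visit lasts until $|X-p|=2$, and the path of $X-p$ is logged. The flight lasts until the robot is again in some island, and is aborted after time $k$.
4. *Exit.* On reaching an island with $d(p)\ge3k$, the robot moves for time $k$, and its final position is logged. If this lies in $\{2k<d<7k\}$, a free stage begins. Otherwise the log ends.

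Every stage also logs its duration and the path of $B'$. On arrival at an island, its ring and the offset $X-p$ are logged, but its angle is not. Stages 2–4 form an *excursion*. The log ends if a move is aborted or an excursion completes $J$ cycles, where $J$ will be chosen later.

Entries, flights and exits are called *blind moves*. A log determines a record by a rule that does not involve $\phi$. In free stages we use the position, and in visits the ring and the offset. In blind moves we use a blank position and the constant image $1$.

The *idealized robot* computes its drift from this reconstructed record, and moves in $\mathbb R^n$ without reflection during blind moves. Restarting time and the Brownian motions at the beginning of a blind move, we then have
$$X_t=X_0+g_t+\sigma B_t,\qquad g_t=\int_0^tb\,dt'+\sqrt{1-\sigma^2}\,B'_t. \tag{4}$$
Here $g$ depends only on the earlier log and on $B'$. Given the earlier log, the log of a free stage or a visit has a law that depends neither on $\phi$ nor on the angle of the current island.

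**Lemma IV.1.** *Conditionally on the past, the duration $T$ of an idealized flight satisfies $\mathbb P(T>t)\le Ce^{-ct}$. The laws of the real and idealized records on $[0,\tau']$ are within total variation distance $C(1+\tau')(e^{-ck}+1/J)$.*

*Proof.* Say that a blind move *strays* if it gets to distance $k/2$ from its starting point. It lasts at most $2k$, so by (3) it strays with conditional probability at most $Ce^{-ck}$.

An entry that does not stray stays in $\{1.5k\le d\le2.5k\}$, and a flight that does not stray stays in $\{d\le3.5k+2\}$. From any point of these sets, the robot is in an island one time unit later with probability at least $c$. Hence aborts have probability at most $Ce^{-ck}$. For a flight, $\mathbb P(T>t)\le Ce^{-ct}+Ce^{-ck}$, and the first claim follows because $T\le k$.

Until some move strays or is aborted, exits stay in $\{2.5k-1\le d\le4k+2\}$. Up to that time, all blind moves remain inside $\Omega_0$, see no bump, and each exit leads to a free stage. The real and idealized robots can therefore be coupled to agree until a move strays, a move is aborted, or $J$ cycles occur.

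Each visit lasts at least one time unit with conditional probability at least $c$. The expected number of visits begun by time $\tau'$ is thus at most $C(1+\tau')$, and the same bound holds for blind moves. A union bound and Markov's inequality finish the proof. ∎

### B. Estimates for One Move

From now on the robot is idealized, and $\mathcal H$ is the space of logs. For each type of blind move, let $\kappa(\theta,\eta;\cdot)$ be the law of the *outcome* $(j,\text{new log})\in\mathbb Z_k\times\mathcal H$, given the earlier log $\eta$ and the configuration $S_\theta$.

For a flight or exit, $\theta$ is the angle of the starting island. For a flight or entry, $\theta+jh$ is the angle of the final island. We set $j=0$ for exits and aborted flights, and draw $j$ uniformly for aborted entries.

The next proof uses coupling by change of measure, as in [15], followed by analytic continuation in the angle.

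**Lemma IV.2.** *Let $\beta=1$ for flights and $\beta=k$ for entries and exits. There is a constant $\delta_0>0$ such that $\kappa(\theta,\eta)=\sum_{l\in\mathbb Z}e^{il\theta}\kappa_l(\eta)$, with*
$$\sup_\eta|\kappa_l(\eta)|\le\exp(C\beta\delta^2-\delta|l|)\qquad\text{for all }0<\delta\le\delta_0.$$

*Proof.* Fix $\theta$ and $\eta$, and let $T$ be the duration of the move.

*Step 1: deforming the path.* Let $Z=X-Y$, with $Y$ from Lemma III.1. Then $|Z-X|<1$ and $\dot Z=b+u$. Choose a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $\{|x|\le4\}$ and supported in $\{|x|<5\}$. Define
$$G(x)=x-\sum_{p\in S_\theta}\zeta(x-p)(x-p).$$
This map is $C$-Lipschitz, satisfies $|G(x)-x|\le5$, and equals $p$ within distance $4$ of $p$. Set
$$\gamma_t=\begin{cases}G(Z_t)&\text{for a flight},\\ \min(t/k,1)\,G(Z_t)&\text{for an entry},\\ (1-t/k)\,p&\text{for an exit from }p,\end{cases}$$
and let $X^\alpha=X+(R_\alpha-I)\gamma$ for real $|\alpha|\le1/6$.

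The path $X^\alpha$ has the starting point prescribed by $(\theta+\alpha,\eta)$. For an exit, $X^\alpha_k=X_k$. Whenever $\gamma_t=G(Z_t)$, consider, for $p\in S_\theta$, the identity
$$X_t^\alpha-R_\alpha p=(X_t-p)+(R_\alpha-I)(\gamma_t-p).$$
If $|X_t-p|\le3$, then $\gamma_t=p$ and the last term vanishes. Otherwise $|\gamma_t-p|\le|X_t-p|+6\le3|X_t-p|$, so $|X^\alpha_t-R_\alpha p|\ge3/2$. Thus $X^\alpha$ reaches the rotated islands at the same time, with the same index and offset, as $X$ reaches the original ones. In all three cases the outcomes coincide.

*Step 2: the energy of the deformation.* Let $H=\int_0^T|\dot\gamma|^2dt$. We claim that, for a constant $\lambda>0$,
$$\mathbb Ee^{\lambda H}\le e^{C\beta}. \tag{5}$$
For a flight, $H\le C(T+\int_0^T|u|^2dt)$, so (5) follows from Lemmas III.1 and IV.1 and Cauchy–Schwarz. For an entry, $T\le2k$ and $|X_0|\le12k$, so
$$H\le C\Big(k+k^{-1}\sup_{t\le k}|W_t|^2+\int_0^T|u|^2dt\Big).$$
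Here (5) follows from Lemma III.1 and the Gaussian tail of the supremum. For an exit, $H=|p|^2/k\le256k$.

*Step 3: change of measure.* Put $v=\sigma^{-1}(R_\alpha-I)\dot\gamma\,\mathbf 1_{t\le T}$ and
$$\mathcal E_\alpha=\exp\Big(-\int_0^Tv\cdot dB-\frac12\int_0^Tv\cdot v\,dt\Big).$$
For real $\alpha$ below a small constant in modulus, (5) gives Novikov's condition. Under $\mathcal E_\alpha\,d\mathbb P$, the pair $(B+\int v\,dt,\,B')$ is a standard Brownian motion. By (4), $X^\alpha$ is then a blind move for $(\theta+\alpha,\eta)$. For any measurable function $f$ of the outcome with $|f|\le1$, Step 1 gives
$$\int f\,d\kappa(\theta+\alpha,\eta)=\mathbb E[\mathcal E_\alpha f]. \tag{6}$$

*Step 4: analytic continuation.* With the bilinear dot product, $\mathcal E_\alpha$ is entire in $\alpha$. For complex $\alpha$,
$$|\mathcal E_\alpha|^2=\exp\Big(-2\int\operatorname{Re}v\cdot dB-2\int|\operatorname{Re}v|^2dt\Big)\exp\Big(\int|v|^2dt\Big).$$
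The first factor has expectation at most $1$. For a small constant $\delta_0$ and $|\alpha|\le3\delta_0$, Cauchy–Schwarz, Jensen's inequality and (5) give
$$\mathbb E|\mathcal E_\alpha|\le\big(\mathbb Ee^{C|\alpha|^2H}\big)^{1/2}\le e^{C\beta|\alpha|^2}.$$
By Cauchy's formula and Fubini's theorem, the right side of (6) is holomorphic for $|\alpha|<2\delta_0$.

These local extensions agree on overlaps as $\theta$ varies. Hence $\theta\mapsto\int f\,d\kappa(\theta,\eta)$ extends periodically to a strip, with modulus at most $e^{C\beta\delta^2}$ on $\operatorname{Im}\theta=\pm\delta$. Shift the contour in its Fourier coefficients and take the supremum over $f$. ∎

The second estimate says that, with probability bounded below, the log does not reveal whether a flight returned to its own island or moved to the next one.

**Lemma IV.3.** *There are a constant $c_1>0$ and a positive kernel $\nu(\eta;\cdot)$ of mass $c_1$, independent of $\theta$, such that the flight kernel satisfies*
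$$\kappa(\theta,\eta;j,\cdot)\ge\nu(\eta;\cdot),\qquad j=0,1.$$

*Proof.* Let $p$ be the starting island and $p_j=R_{jh}p$. Condition on a path $B'$ with $\sup_{t\le2}|B'_t|\le1/20$. Such paths have probability at least $c$, and for them $|g_t|\le1/10$ on $[0,2]$.

Let $|z-2e_1|\le1/10$. There is a path $\xi:[0,1]\to\mathbb R^n$ from $X_0$ to $p_j+z$, of speed at most $C$, that keeps distance at least $3/2$ from $S_\theta$. To obtain it, follow the straight segment and go around each ball of radius $3/2$ that it meets.

The process (4) has density at least $c$ at $X_1=p_j+z$. Given this endpoint,
$$X_t=X_0+t(X_1-X_0)+(g_t-tg_1)+\sigma B^\circ_t,$$
where $B^\circ$ is a Brownian bridge. By the Cameron–Martin theorem, $\sigma B^\circ$ stays within $1/10$ of $\xi_t-X_0-t(X_1-X_0)$ with probability at least $c$. In that case $|X_t-\xi_t|\le3/10$, and no island is met. So the law of $X_1-p_j$ on $\{T>1\}$ dominates $c$ times Lebesgue measure on $\{|z-2e_1|\le1/10\}$.

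After time $1$, the offset from $p_j$ is $z+g_t-g_1+\sigma(B_t-B_1)$. With probability at least $c$, its norm reaches $1$ before it reaches $3$ and before time $2$. On this event, the duration and final offset depend only on $z$, $g$ and the increments of $B$. The final ring is that of $p$ for both values of $j$.

Integrating over $z$ and $B'$ gives a common minorant of mass at least $c$, independent of $\theta$ and $j$. Scale it down to a fixed mass $c_1$. ∎

### C. The Lower Bound

We describe an excursion by elements $\mu\in\mathcal X$. Here $\mu(\theta)(A)$ is the probability, in the field $F_\theta$, that the log lies in $A$ and the current island has angle $\theta$. Since $F_{\theta+h}=F_\theta$, the law of the log in the field $F_\phi$ is $\sum_j\mu(\phi+jh)$. A kernel $\kappa$ acts by
$$(K\mu)(\theta)=\sum_{j\in\mathbb Z_k}\int\kappa(\theta-jh,\eta;j,\cdot)\,\mu(\theta-jh)(d\eta),$$
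with operator norm at most $\sup_{\theta,\eta}|\kappa(\theta,\eta)|$.

From now on, $K$ denotes the operator of one cycle, set to zero on logs that do not call for a cycle. It is a contraction. The visit kernel does not depend on $\theta$, so Lemmas IV.2 and IV.3 hold for cycles as they do for flights.

**Lemma IV.4.** *If $\|\mu\|\le1$, then for all integers $a\ge0$,*
$$\operatorname{dist}(K^a\mu,\mathcal X_{17w})\le\operatorname{dist}(\mu,\mathcal X_{16w})+C(a+1)e^{-ck}.$$

*Proof.* *Step 1: frequencies move slowly.* By Lemma IV.2, $K=\sum_lK_l$, where $K_l$ shifts frequencies by $l$. With $\delta=\delta_0/2$, we have $\sum_le^{\delta|l|}\|K_l\|\le A$ for a constant $A\ge e$. Put
$$m=\lfloor\delta w/(2\log A)\rfloor\ge ck,\qquad\varepsilon=e^{-\delta w/2}.$$
Expand $K^a$, and let $K^{[a]}$ collect the terms whose total shift is at most $w$ in modulus. For $a\le m$,
$$\|K^a-K^{[a]}\|\le A^ae^{-\delta w}\le\varepsilon. \tag{7}$$

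*Step 2: frequencies near $\pm k/2$ are damped.* Let $\omega\in e^{\pm ik\theta/2}\mathcal X_{3w}$. Restricting $\omega$ to logs that call for a cycle preserves this property, leaves $K\omega$ unchanged, and does not increase the norm. We may therefore assume that it is so restricted.

Since $e^{ikh/2}=-1$ and $3wh=3\pi/16<1$, Lemma III.2(a) gives $\|\omega+\omega(\cdot-h)\|\le\|\omega\|$. Splitting off the two copies of $\nu$ from Lemma IV.3, we obtain
$$\|K\omega\|\le c_1\|\omega+\omega(\cdot-h)\|+(1-2c_1)\|\omega\|\le(1-c_1)\|\omega\|. \tag{8}$$

*Step 3: a block of $m$ cycles.* Let $\omega\in\mathcal X_{16w}$, and decompose it by Lemma III.2(b). By (7), $K^m\omega_0$ is within $\varepsilon\|\omega_0\|$ of $\mathcal X_{16w}$. For $a<m$, inequality (8) applies to $K^{[a]}\omega_\pm$, so
$$\|K^{a+1}\omega_\pm\|\le(1-c_1)\|K^a\omega_\pm\|+2\varepsilon\|\omega_\pm\|.$$
Thus $\|K^m\omega_\pm\|\le((1-c_1)^m+2\varepsilon/c_1)\|\omega_\pm\|$. Altogether, $\operatorname{dist}(K^m\omega,\mathcal X_{16w})\le Ce^{-ck}\|\omega\|$.

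If $\|\mu\|\le1$, its nearly best approximants in $\mathcal X_{16w}$ have norm at most $3$. Since $K$ is a contraction,
$$\operatorname{dist}(K^m\mu,\mathcal X_{16w})\le\operatorname{dist}(\mu,\mathcal X_{16w})+Ce^{-ck}.$$
Iterate this over complete blocks, and use (7) for the last incomplete block. ∎

**Proposition IV.5.** *Assume (3). For every drift rule, every starting point outside $\Omega_0$, and all $\phi,\phi'$, the laws of the real robot's record on $[0,\tau']$ in the fields $F_\phi$ and $F_{\phi'}$ are within total variation distance $C(1+\tau')e^{-ck}$.*

*Proof.* Fix the log at the start of an excursion, and let $\mu^{\rm in}$ describe the entry. Let $K^{\rm out}$ perform the exit on logs that call for it, keep aborted logs, and annihilate all others. It is a contraction. The whole excursion is described by
$$\bar\mu=K^J\mu^{\rm in}+\sum_{a=0}^{J-1}K^{\rm out}K^a\mu^{\rm in}.$$

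Apply Lemma IV.2 with $\beta=k$ and a sufficiently small constant $\delta$. This gives $\sum_{|l|>w}\sup_\eta|\kappa_l(\eta)|\le Ce^{-ck}$ for entries and exits. Hence $\mu^{\rm in}$ is within $Ce^{-ck}$ of $\mathcal X_w$. Likewise, $K^{\rm out}$ is within $Ce^{-ck}$ of an operator that shifts frequencies by at most $w$.

By Lemma IV.4, $\bar\mu$ is within $CJ^2e^{-ck}$ of some $\omega\in\mathcal X_{18w}$. The sum $\sum_j\omega(\phi+jh)$ retains only frequencies divisible by $k=32w$, so it does not depend on $\phi$. The conditional laws of the excursion log for $\phi$ and $\phi'$ therefore differ by at most $CJ^2e^{-ck}$.

Couple the two logs stage by stage. Free stages have identical conditional laws, and at most $1+\tau'$ excursions begin by time $\tau'$. With Lemma IV.1, the distance between the laws of the real records is at most
$$C(1+\tau')(J^2e^{-ck}+1/J).$$
Take $J=\lceil e^{ck/3}\rceil$. ∎

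We now return to the original units and prove the main result.

**Theorem IV.6.** *Let $n\ge2$ and $L=V+\log(2+N+N\tau)$. In the setting of Section II, there is $c>0$ such that, if $r\le c/L$, every protocol satisfies*
$$\sup_{F\in\mathcal F}\ \mathbb P_F\big(\|\hat F-F\|_{L^1(\Omega)}\ge cL^{-s}\big)\ge\tfrac14.$$

*Proof.* Choose a multiple $k$ of $32$ in $[C_0L,2C_0L]$, with $C_0$ a large constant. Then $V\rho\le1/100$, and $r\le\rho/2$ if $c$ is small, so (3) holds.

Take $\epsilon$ to be a small constant times $\rho^s$, so that every $F_\phi$ belongs to $\mathcal F$. The fields $F_0$ and $F_{h/2}$ each have at least $ck^n$ bumps, and all these bumps have disjoint supports. Hence
$$\|F_0-F_{h/2}\|_{L^1}\ge c\,\epsilon k^n\rho^n\ge cL^{-s}. \tag{9}$$

Let $P_i$ be the law of all the data when robots $1,\dots,i$ sense $F_{h/2}$ and the others sense $F_0$. To compare $P_{i-1}$ with $P_i$, realize each round of every other robot as a measurable function of its position, the earlier data, and an independent uniform variable. Condition on these variables, the initial positions, and the observer's randomness.

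The protocol then acts on robot $i$ as a single drift rule, which we extend by zero up to time $\tau$. All the data are a function of that robot's record. The rule and the function are the same under $P_{i-1}$ and $P_i$. Summing the bound of Proposition IV.5 over $i$ gives
$$d_{TV}(P_0,P_N)\le CN(1+k^2\tau)e^{-ck}\le\tfrac14$$
for large $C_0$.

No estimate is at distance less than $\frac12\|F_0-F_{h/2}\|_{L^1}$ from both fields. The two probabilities of an error at least this large therefore sum to at least $3/4$. Together with (9), this proves the theorem. ∎

**Remark IV.7.** The theorem also holds for robots that start independently and uniformly in $\Omega$. Indeed, diffusing from $y_0$ for time $C\log(2N)$ and discarding the data produces this initial law up to total variation distance $1/8$. The assumption $\sigma>0$ is necessary, since perfect odometry determines every position.

### D. Attainment by Counting in a Window

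Consider the protocol of [1]. In physical time, the robots use $D=F^{-1/2}$ on $[0,T_1]$ and $D=1$ on $(T_1,T_1+1]$, with no drift. During the second interval, the observer sees only the fraction of robots in each cell of a partition of $O$.

**Theorem IV.8.** *Let $n\ge1$ and $N\ge2$. With $T_1=C\log N$ and a suitable finite partition, there is an estimator based on these fractions such that*
$$\sup_{F\in\mathcal F}\mathbb E\|\hat F-F\|_{L^2}\le C(\log N)^{-s}.$$
*Consequently, for $n\ge2$ and fixed $A\ge1$, there is $c_A>0$ such that*
$$\mathcal R\asymp(\log N)^{-s}$$
*whenever $C\log N\le\tau\le N^A$, $V\le A\log N$ and $r\le c_A/\log N$. The implied constants may depend on $A$.*

*Proof.* In this proof, unmarked norms are $L^2$ norms.

*Convergence.* On $[0,T_1]$, the density satisfies $\partial_ty=\Delta(y/F)$ with zero flux. The function $v=y/F-1/|\Omega|$ has $\int Fv=0$, so Poincaré's inequality gives
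$$\frac d{dt}\int Fv^2=-2\int|\nabla v|^2\le-c\int Fv^2.$$
Thus $f_1=|\Omega|\,y(T_1)$ satisfies $\|f_1-F\|\le C/N$, uniformly over $\mathcal F$.

*Sampling.* Fix a cube $O'\subset O$, and let $\mathcal Sf$ be the restriction of $e^{t\Delta}f$ to $O'\times(0,1)$. Divide $O'$ into congruent cubes of side $q\asymp N^{-1/(n+2)}$. Let $\hat y$ be $|\Omega|$ times the histogram density of the robots at time $T_1+t$.

The integrated variance of $\hat y$ is at most $C/(Nq^n)$. Its mean is within $Cq$ of $\mathcal Sf_1$, by Poincaré's inequality on the cells and the bound $\int_0^1\|\nabla e^{t\Delta}f_1\|^2dt\le\|f_1\|^2/2$. Hence $\mathbb E\|\hat y-\mathcal SF\|\le CN^{-1/(n+2)}$.

Let $\hat F$ minimize $\|\hat y-\mathcal SF'\|$, to within $1/N$, over $F'$ in a countable $L^2$-dense subset of $\mathcal F$. Then
$$\mathbb E\|\mathcal S(\hat F-F)\|\le CN^{-1/(n+2)}.$$

*Stability.* Put $f=\hat F-F$. For $\Lambda\ge1$, let $\Pi$ project onto the Neumann eigenfunctions with eigenvalues at most $\Lambda^2$. Inequality (2) with $t=1/\Lambda$ gives $\|\Pi f\|\le e^{C\Lambda}\|\mathcal Sf\|$. The interpolation inequality $\|\nabla f\|\le C\|f\|^{1-1/s}\|f\|_{H^s}^{1/s}$ and Young's inequality give
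$$\|f-\Pi f\|\le\Lambda^{-1}\|\nabla f\|\le\tfrac12\|f\|+C\Lambda^{-s}.$$
Therefore $\mathbb E\|f\|\le Ce^{C\Lambda}N^{-1/(n+2)}+C\Lambda^{-s}$. Taking $\Lambda=\max(1,c\log N)$ with small $c$ proves the first claim.

This protocol uses diffusion time at most $2MT_1+2$. The second claim now follows from Theorem IV.6. ∎

### E. One-Dimensional Domains

The construction in Section IV-A needs a closed ring of bumps. On an interval, the records reveal the order of the robots, and the conclusion of Theorem IV.6 fails.

**Proposition IV.9.** *Let $\Omega=(0,1)$, $s\ge2$ and $N\ge2$. For every $r>0$, there is a protocol with $b=0$ and $\tau=C\log N$ such that*
$$\sup_{F\in\mathcal F}\mathbb E\|\hat F-F\|_\infty\le CN^{-1/2}.$$

*Proof.* Fix $x_0\in O$ and let $\Gamma(x)=\int_{x_0}^xF'(z)^2dz$. If a robot is first seen at $x_0$ at time $t_0\le\tau$, Itô's formula gives
$$\Gamma(X_\tau)=\int_{t_0}^\tau F'(X_t)\,d[F(X_t)]+\frac12\int_{t_0}^\tau(F'F'')(X_t)\,dt.$$
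The right side is computed from the record, with the first integral obtained as an almost sure limit of dyadic Riemann sums.

The function $\Gamma$ is nondecreasing, and $\Gamma(x)=\Gamma(x')$ implies $F(x)=F(x')$. Sorting the robots by $\Gamma(X_\tau)$ therefore yields $F(X_{(1)}),\dots,F(X_{(N)})$, where $X_{(j)}$ are the ordered final positions. Set $\hat F(x)=F(X_{(\lceil Nx\rceil)})$. If some robot has not visited $x_0$, set $\hat F=1$ instead.

For large $C$, this exception has probability at most $1/N$, and the final positions are within total variation distance $1/N$ of independent uniform variables. For such variables, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\max_j|X_{(j)}-j/N|\le CN^{-1/2}$. The result follows because $F$ is $M$-Lipschitz and bounded by $M$. ∎

## V. CONCLUSIONS

We have determined the minimax rate of field estimation by controlled diffusing robots in dimensions two and higher, in the parameter range of Theorem IV.8. In that range, memory, a compass, imperfect odometry, exact local sensing and communication with the observer improve on anonymous counting by at most a constant factor. On an interval, where the estimation method of [1] was simulated, this equipment gives a polynomial rate for $C^2$ fields.

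The lower bound is a worst-case statement, and fields with distinctive local features may be much easier to map. It does not cover a sensing radius that stays fixed as $N$ grows, or robots that sense their neighbors to build a common frame, as in [16]. We also leave open whether the dependence on $V$ is sharp when $V\gg\log N$.
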